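# True Objective Values of High-Resolution Inertial Dynamics with Power-Law Moreau Smoothing: A Sharp Transition at Critical Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unsmoothed objective gap $f(x(t))-f^*$ along the inertial dynamic of Le and Simonetto, with damping $\alpha/t$, time rescaling $t^p$ and Moreau parameter $ct^{p+2}$. We assume $\alpha>1$, $p\ge0$, and either $p<\alpha-3$ or $c(\alpha-1)^2>1$. In this range the gap of the Moreau envelope is $o(t^{-p-2})$. We show that the true gap changes its behavior at $c(\alpha-1)^2=4$. At and above this value, we determine its exact worst-case polynomial rate, both for real-valued convex functions and for smooth ones. The envelope rate carries over only in an explicit window of parameters. Below this value there is no rate: any prescribed rate fails for a generic smooth Lipschitz convex function on the line. In dimension at least four the gap can even stay above $(\log t)^{-\vartheta}$ for all large $t$. We find the exact range of $\vartheta$ for Lipschitz and for smooth objectives in each such dimension, finite or infinite.

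## 1 Introduction

### 1.1 Problem and motivation

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is a proper, lower semicontinuous convex function that attains its minimum $f^*$. We call $f$ *smooth* if it has a globally Lipschitz gradient. We write $f_\gamma$ for the Moreau envelope of $f$ and $\operatorname{prox}_{\gamma f}$ for its proximal map.

To minimize $f$, Le and Simonetto [8] proposed a nonsmooth high-resolution version of the Su–Boyd–Candès equation [13]:

$$
\ddot x+\frac\alpha t\dot x+\beta\frac{d}{dt}\Big[\delta(t)\nabla f_{\gamma(t)}(x)\Big]+\Big(1+\frac\beta t\Big)\delta(t)\nabla f_{\gamma(t)}(x)=0. \tag{NS-HR}
$$

Their model schedules are

$$
\delta(t)=t^p,\qquad \gamma(t)=ct^{p+2},\qquad\text{with}\quad p<\alpha-3\quad\text{or}\quad c(\alpha-1)^2>1. \tag{1.1}
$$

Put $u(t)=\operatorname{prox}_{\gamma(t)f}(x(t))$. Their results give

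$$
f_{\gamma(t)}(x(t))-f^*=o(t^{-p-2}),\qquad f(u(t))-f^*=o(t^{-p-2}). \tag{1.2}
$$

Much of this decay comes from the smoothing itself. Any motionless point $x_0$ satisfies $f_{\gamma(t)}(x_0)-f^*\le\|x_0-x^*\|^2/(2ct^{p+2})$, where $x^*$ is a minimizer. To measure the progress of the trajectory, we therefore study the *true gap*

$$
\Delta(t):=f(x(t))-f^*.
$$

The account of earlier work in [8, Section 1.4] suggests that envelope estimates carry over to these values. We determine how far this is true.

### 1.2 Moreau envelope smoothing and proximal points

Inertial dynamics with a growing regularization parameter go back to Attouch and Peypouquet [4] and to Attouch and Cabot [2]. The case $\beta=p=0$ of (NS-HR) is among their models. Attouch and László [3] added Hessian-driven damping, and Boţ and Karapetyants [6] added time scaling.

These works estimate the envelope, the value at the proximal point, and the distance to that point. The estimate of [6] has the form $\|x-u\|=o\big(\sqrt{\gamma/(t^2\delta)}\big)$, which reduces to $o(1)$ at the scale (1.1). Recently, Marcavillaca and Roldán [10] obtained rates for the trajectory itself when $\beta=p=0$, under metric subregularity. Without such a growth condition, we know of no rate and no lower bound for $\Delta$ under (1.1).

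### 1.3 Averaging and slow examples

Attouch, Boţ and Nguyen [1] obtain inertial dynamics by averaging a rescaled gradient flow, and transfer its rates by Jensen's inequality. We borrow that idea. Here the averaging is of second order, and its weights may have either sign.

Our pointwise lower bounds use the classical Baire method of condensation of singularities. For another method, the sharpness of a little-$o$ rate is studied in [14]. We also use Rockafellar's construction of a convex function from cyclically monotone data [11]. In finite dimension we adapt the length estimates for self-contracted curves of Manselli and Pucci [9] and of Daniilidis, Deville and Durand-Cartagena [7].

### 1.4 Our result: a transition at critical damping

Set

$$
a=\alpha-1,\qquad q=p+2,\qquad k=1/c.
$$

We call the parameters *overdamped* if

$$
\boxed{\,c(\alpha-1)^2\ge4\,}
$$

and *underdamped* otherwise. This is the classical oscillation threshold of the Euler equation $t^2\ddot y+\alpha t\dot y+ky=0$. In the overdamped case, let $0<\mu\le\nu$ be the roots of $X^2-aX+k$, and put

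$$
\Psi(t)=\begin{cases}t^{-\mu}&\text{if }ca^2>4,\\ t^{-\mu}(1+\mu\log t)&\text{if }ca^2=4.\end{cases}
$$

Under (1.1), with $\alpha>1$, $p\ge0$ and any $\beta\ge0$, the worst-case rates are those of Table 1.

**Table 1.** Sharp pointwise bounds for $\Delta(t)$.

| Parameters | Lipschitz $f$ | Smooth $f$ |
|---|---|---|
| overdamped, $q<\mu$ | $o(t^{-q})$ | $o(t^{-q})$ |
| overdamped, $q\ge\mu$ | $O(\Psi(t))$ | $o\big(\Psi(t)^{2q/(q+\mu)}\big)$ |
| underdamped | $o(1)$ | $o(1)$ |

**Contribution of the paper**

1. **Polynomial rates for the true objective.** In the overdamped regime, $x(t)$ is an average of past proximal points and two initial points. This gives the first two rows of Table 1, where the Lipschitz column extends to every real-valued $f$ (Theorem 3.1).

2. **Matching lower bounds on the line.** No entry of Table 1 can be improved, even for $\mathcal H=\mathbb R$. Each little-$o$ bound is sharp for a generic smooth Lipschitz function (Theorem 4.1).

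3. **Exact logarithmic exponents.** In the underdamped regime, slow behavior need not be confined to rare times. A problem with $\Delta(t)\ge(\log t)^{-\vartheta}$ for *all* large $t$ exists if and only if $\vartheta>\vartheta^*$, with $\vartheta^*$ as in Table 2 (Theorems 5.1–5.3).

**Table 2.** The exponent $\vartheta^*$.

| Dimension of $\mathcal H$ | Lipschitz $f$ | Smooth $f$ |
|---|---|---|
| infinite | $1/2$ | $1$ |
| finite, at least $4$ | $1$ | $2$ |

### 1.5 Paper outline

Section 2 rewrites the dynamic in logarithmic time and gives energy estimates. Section 3 proves the polynomial rates, and Section 4 the pointwise lower bounds. Section 5 establishes Table 2. Section 6 draws the consequences for the choice of parameters, and Section 7 concludes.

## 2 Reformulation and energy estimates for (NS-HR)

The following assumption is in force throughout, except in Remark 6.1.

**Assumption 2.1.** We have $\alpha>1$, $\beta\ge0$, $p\ge0$, $c>0$, and (1.1) holds. In particular, $q<a$ or $k<a^2$.

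We start at $t_0=1$. Another starting time reduces to this one on replacing $t,\beta,f$ by $t/t_0,\ \beta/t_0,\ t_0^qf$.

### 2.1 First-order reformulation in logarithmic time

Put $s=\log t$, and let primes denote $d/ds$. We keep the same letters for functions of $s$, so that $\gamma(s)=ce^{qs}$. Every time argument other than $t$ is logarithmic. Define

$$
w=x-u=\gamma\nabla f_\gamma(x),\qquad b(s)=\beta ke^{-s},\qquad v=x'+bw.
$$

Since $\delta\nabla f_\gamma(x)=kw/t^2$, multiplying (NS-HR) by $t^2$ gives $(x'+bw)'+ax'+kw=0$. Equivalently,

$$
x'=v-bw,\qquad v'=-av-(k-ab)w. \tag{2.1}
$$

The map $(s,x)\mapsto x-\operatorname{prox}_{\gamma(s)f}(x)$ is continuous, and it is 1-Lipschitz in $x$. Hence data $(x,v)$ at any time determine a unique $C^1$ solution of (2.1) on $[0,\infty)$. These solutions are the *trajectories*.

We shall use

$$
F=\gamma\,(f(u)-f^*),\qquad G=\gamma\,(f_\gamma(x)-f^*)=F+\tfrac12\|w\|^2,\qquad \mathcal E=\|v\|^2+G,\qquad \zeta=x+\frac va .
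$$

The standard identity $\partial_\gamma f_\gamma=-\frac12\|\nabla f_\gamma\|^2$ (see [2]) gives

$$
G'=qF+\langle w,x'\rangle. \tag{2.2}
$$

We also use two standard facts (see [5]). First, $(f_\lambda)_\gamma=f_{\lambda+\gamma}$. Second, if $\nabla f$ is $L$-Lipschitz, the descent lemma and the bound $\|\nabla f\|^2\le2L(f-f^*)$ give

$$
f(x)-f^*\le2\big(f(y)-f^*\big)+L\|x-y\|^2\qquad(x,y\in\mathcal H). \tag{2.3}
$$

### 2.2 Energy estimates with an arbitrary anchor

The Lyapunov functions below are those of [8]. We need them with an anchor $y$ that need not be a minimizer.

**Lemma 2.1.** *There are $s_*\ge0$ and $m,C>0$, depending only on $\alpha,\beta,p,c$, such that every trajectory has the following properties.*

*(i) For $s_*\le r\le s$ and $y\in\operatorname{dom}f$,*

$$
\|\zeta(s)-y\|^2+m\|v(s)\|^2+m\int_r^s\mathcal E\ \le\ \|\zeta(r)-y\|^2+C\mathcal E(r)+C\gamma(s)\big(f(y)-f^*\big).
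$$

*(ii) For $s_*\le r\le s$, we have $\gamma(r)\big(f(u(s))-f^*\big)\le C\mathcal E(r)$.*

*(iii) The curves $x$ and $u$ are bounded, $\mathcal E\in L^1(0,\infty)$, and $\mathcal E(s)\to0$.*

**Proof.** (i) For $0<\sigma<a$, let

$$
\mathcal V=\tfrac12\|\sigma(x-y)+v\|^2+\tfrac{\sigma(a-\sigma)}2\|x-y\|^2=\tfrac{\sigma a}2\|\zeta-y\|^2+\tfrac{a-\sigma}{2a}\|v\|^2,
$$

and put $k_\sigma=k+(a-\sigma)b$. From $(\sigma x+v)'=(\sigma-a)x'-kw$ we obtain

$$
\mathcal V'=-(a-\sigma)\|x'\|^2-k_\sigma\langle x',w\rangle-kb\|w\|^2-\sigma k\langle x-y,w\rangle .
$$

Since $w/\gamma\in\partial f(u)$, we have $\langle x-y,w\rangle\ge\|w\|^2+F-\gamma(f(y)-f^*)$. Therefore

$$
\mathcal V'\le-(a-\sigma)\|x'\|^2-k_\sigma\langle x',w\rangle-\sigma k\big(\|w\|^2+F\big)+ak\gamma\,(f(y)-f^*).
$$

If $k<a^2$, take $\sigma=a/2$ and $\mathcal W=\mathcal V$. The quadratic form in $(x',w)$ is uniformly negative definite for large $s$, because $k_\sigma^2\to k^2<a^2k$.

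Otherwise $q<a$. Take $q<\sigma<a$ and $\mathcal W=\mathcal V+k_\sigma G$. By (2.2) the cross term cancels. Moreover $k_\sigma'\le0$, and the coefficient $qk_\sigma-\sigma k$ of $F$ has a negative limit.

In both cases there is $m'>0$ such that $\mathcal W'\le-m'\mathcal E+ak\gamma(f(y)-f^*)$ for $s\ge s_*$. Integrate, use $\int_r^s\gamma\le\gamma(s)/q$, and divide by $\sigma a/2$.

(ii) Enlarge $s_*$ so that $ab\le4k$ on $[s_*,\infty)$. There, (2.1) and (2.2) give

$$
\big(\tfrac12\|v\|^2+kG\big)'=-a\|v\|^2+ab\langle v,w\rangle-kb\|w\|^2+kqF\le kqG.
$$

Hence $(\frac12\|v\|^2+kG)/\gamma$ is nonincreasing. It dominates $k(f(u)-f^*)$, which proves (ii).

(iii) Taking a minimizer $x^*$ as anchor in (i) shows that $x$ is bounded and $\mathcal E$ is integrable. Also $\|u-x^*\|\le\|x-x^*\|$. Finally, (2.1) and (2.2) bound $|\mathcal E'|$ by a multiple of $\mathcal E$, so $\mathcal E\to0$. ∎

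From now on, $C$ may change from line to line and may depend on $f$ and the trajectory.

**Remark 2.1.** Comparing $f(x)$ with $f(u)$, directly or through (2.3), gives

$$
\Delta\le C\mathcal E^{1/2}\quad\text{for Lipschitz }f,\qquad\qquad \Delta\le C\mathcal E\quad\text{for smooth }f. \tag{2.4}
$$

This proves the upper bounds in the last row of Table 1.

## 3 Convergence properties in the overdamped regime

In this section $ca^2\ge4$. Put $\psi(s)=\Psi(e^s)$. This function decreases from $1$ to $0$, and

$$
\psi(s-r)\le e^{\mu r}\psi(s)\qquad(0\le r\le s). \tag{3.1}
$$

Let $z=x+v/\nu$. Since $a=\mu+\nu$ and $k=\mu\nu$, system (2.1) becomes

$$
x'=\nu(z-x)+b(u-x),\qquad z'=\mu\Big[\frac b\nu x+\Big(1-\frac b\nu\Big)u-z\Big]. \tag{3.2}
$$

Once $b\le\nu$, each variable is attracted to a convex combination of the others.

**Lemma 3.1.** *Let $s_1\ge0$ satisfy $b(s_1)\le\nu$. There are nonnegative continuous functions $\omega_1,\omega_2,K$ such that every trajectory satisfies, for $s\ge s_1$,*

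$$
x(s)=\omega_1(s)x(s_1)+\omega_2(s)z(s_1)+\int_{s_1}^sK(s,r)u(r)\,dr. \tag{3.3}
$$

*The weights have total mass one. Moreover $\omega_1(s)+\omega_2(s)\le C\psi(s)$ and $K(s,r)\le C\psi(s-r)$.*

**Proof.** For $Z=(x,z)$, system (3.2) reads $Z'=MZ+nu$, where

$$
M=\begin{pmatrix}-\nu-b&\nu\\ \mu b/\nu&-\mu\end{pmatrix},\qquad n=\begin{pmatrix}b\\ \mu(1-b/\nu)\end{pmatrix}.
$$

The off-diagonal entries of $M$ are nonnegative, so its transition matrix $\Phi(s,r)$ has nonnegative entries for $s\ge r$. The vector $n$ is bounded and nonnegative on $[s_1,\infty)$. Variation of constants gives (3.3) with nonnegative weights. Their mass is one, because $x=z=u=1$ solves (3.2).

Let $M_0$ be the matrix $M$ with $b=0$. Then $\|e^{hM_0}\|\le C\psi(h)$ and $\|M(s)-M_0\|\le Ce^{-s}$. For $0\le r\le\tau\le s$ we have $\psi(s-\tau)\psi(\tau-r)\le(1+\mu\tau)\psi(s-r)$. By Duhamel's formula, $N(s)=\|\Phi(s,r)\|/\psi(s-r)$ therefore satisfies

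$$
N(s)\le C+C\int_r^s(1+\mu\tau)e^{-\tau}N(\tau)\,d\tau .
$$

Gronwall's lemma bounds $N$ uniformly in $r$ and $s$. Together with (3.1), this gives the bounds on the weights. ∎

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $c(\alpha-1)^2\ge4$. Let $f$ be real-valued, or more generally suppose that $x(s_1),z(s_1)\in\operatorname{dom}f$ for some $s_1\ge0$ with $b(s_1)\le\nu$.*

*(i) If $q<\mu$, then $\Delta(t)=o(t^{-q})$.*

*(ii) If $q\ge\mu$, then $\Delta(t)=O(\Psi(t))$.*

*(iii) If $q\ge\mu$ and $f$ is smooth, then $\Delta(t)=o\big(\Psi(t)^{2q/(q+\mu)}\big)$.*

**Proof.** We apply Jensen's inequality to the whole average (3.3) for (i) and (ii), and only to its recent part for (iii).

Since $f(u(r))-f^*=ke^{-qr}F(r)$, Lemma 3.1 gives

$$
\Delta(s)\le C\psi(s)+C\int_{s_1}^s\psi(s-r)e^{-qr}F(r)\,dr. \tag{3.4}
$$

By Lemma 2.1, $F$ is bounded, integrable, and tends to zero.

(i) If $q<\mu$, the function $h\mapsto e^{qh}\psi(h)$ is integrable and tends to zero. Its convolution with $F$ also tends to zero. Hence $e^{qs}\Delta(s)\to0$.

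(ii) If $q\ge\mu$, then $\psi(s-r)e^{-qr}\le\psi(s)$ by (3.1), and (3.4) gives the claim.

(iii) Fix $r\in[s_1,s]$. In (3.3), replace the two initial points and all $u(\tau)$ with $\tau\le r$ by a minimizer. Call the resulting average $\tilde x$. By (3.1) and the boundedness of $u$,

$$
\|x(s)-\tilde x\|\le C\psi(s)e^{\mu r},\qquad f(\tilde x)-f^*\le C\psi(s)e^{(\mu-q)r}\int_r^\infty F .
$$

Fix $\theta\in(0,1)$ and choose $r$ by $e^{(q+\mu)r}=\theta/\psi(s)$. Then $r\to\infty$ as $s\to\infty$, and $r\in[s_1,s]$ for large $s$. Inequality (2.3) yields

$$
\frac{\Delta(s)}{\psi(s)^{2q/(q+\mu)}}\le C\theta^{\frac{\mu-q}{q+\mu}}\int_r^\infty F+C\theta^{\frac{2\mu}{q+\mu}},
$$

with $C$ independent of $\theta$. Let $s\to\infty$, and then $\theta\to0$. ∎

**Remark 3.1.** Suppose $\beta\mu\le1$ and the trajectory starts in $\operatorname{dom}f$ with $v=0$. Then we may take $s_1=0$, and (3.4) shows that the trajectory never leaves $\operatorname{dom}f$. Theorem 5.2(iii) shows that such initial data do not ensure feasibility in the underdamped regime.

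## 4 Lower bounds on the real line

We first record three lemmas. The first limits the speed of an overdamped trajectory.

**Lemma 4.1.** *Let $\mathcal H=\mathbb R$, $0\in\operatorname{argmin}f$ and $ca^2\ge4$. If $b(s_1)\le\nu$ and $x(s_1),z(s_1)\ge\rho>0$, then $x(s_1+h)\ge\rho e^{-\beta k}\psi(h)$ for all $h\ge0$.*

**Proof.** The proximal map is nondecreasing and fixes $0$. As long as $x>0$, we thus have $u\ge0$, and (3.2) gives $z'\ge-\mu z$ and $x'\ge-(\nu+b)x+\nu z$. Since $\int_0^\infty b=\beta k$,

$$
x(s_1+h)\ge\rho e^{-\beta k}\Big(e^{-\nu h}+\nu\int_0^he^{-\nu(h-r)-\mu r}\,dr\Big)\ge\rho e^{-\beta k}\psi(h).
$$

In particular, $x$ never reaches $0$. ∎

The second lemma says that an underdamped trajectory crosses any wall toward which it is driven. We write $P_I$ for the projection onto $I$.

**Lemma 4.2.** *Let $ca^2<4$, let $I$ be $[0,\ell]$ or $[0,\infty)$, and let $\Gamma(\tau)=\Gamma_0e^{q\tau}$ with $\Gamma_0>0$. Every solution on $[0,\infty)$ of*

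$$
y''+ay'+k\big(y-P_I(y-\Gamma)\big)=0 \tag{4.1}
$$

*with $y(0)>0$ takes a negative value.*

**Proof.** Suppose $y\ge0$. Then $P_I(y-\Gamma)\le y$, so $y'+ay$ is nonincreasing and $y$ is bounded. For large $\tau$ we therefore have $y\le\Gamma$, and (4.1) becomes $y''+ay'+ky=0$. Since $4k>a^2$, every nonzero solution of this equation changes sign on every half-line. So $y$ vanishes for large $\tau$. Zero solves (4.1), and uniqueness gives $y(0)=0$, a contradiction. ∎

**Lemma 4.3.** *Let $V_n,V:[0,T]\times\mathbb R^2\to\mathbb R^2$ be continuous and $L$-Lipschitz in the second variable. Suppose $V_n\to V$ pointwise and the $V_n(\cdot,0)$ are uniformly bounded. If $Z_n'=V_n(\tau,Z_n)$, $Z'=V(\tau,Z)$ and $Z_n(0)\to Z(0)$, then $Z_n\to Z$ uniformly.*

**Proof.** By Gronwall's lemma,

$$
\sup|Z_n-Z|\le e^{LT}\Big(|Z_n(0)-Z(0)|+\int_0^T|(V_n-V)(\tau,Z(\tau))|\,d\tau\Big).
$$

The right side tends to zero by dominated convergence. ∎

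Let $\mathcal F$ be the set of convex $C^1$ functions $f:\mathbb R\to[0,\infty)$ such that $f$ and $f'$ are 1-Lipschitz and $f$ vanishes somewhere in $[-1,1]$. Under locally uniform convergence, $\mathcal F$ is a compact metrizable space. Define

$$
R(t)=\begin{cases}t^{-q}&\text{if }ca^2\ge4\text{ and }q<\mu,\\ \Psi(t)^{2q/(q+\mu)}&\text{if }ca^2\ge4\text{ and }q\ge\mu,\\ 1&\text{if }ca^2<4.\end{cases}
$$

We have shown that $\Delta=o(R)$ for every smooth $f$. Below, $H$ is the Huber function: $H(r)=r^2/2$ for $|r|\le1$, and $H(r)=|r|-\frac12$ otherwise.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\mathcal H=\mathbb R$.*

*(i) If $c(\alpha-1)^2\ge4$, then $f=|\cdot|$ has a trajectory with $\liminf_{t\to\infty}\Delta(t)/\Psi(t)>0$.*

*(ii) Fix an initial position and velocity, and a positive function $\varepsilon(t)\to0$. For all $f$ in a dense $G_\delta$ subset of $\mathcal F$,*

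$$
\limsup_{t\to\infty}\frac{\Delta(t)}{\varepsilon(t)R(t)}=+\infty .
$$

**Proof.** For (i), choose $s_1$ with $b(s_1)\le\nu$. Apply Lemma 4.1 to the trajectory with $x(s_1)=1$ and $v(s_1)=0$.

For (ii), we flatten the objective near its minimum and then add a tiny slope. The trajectory first settles on the flat part. The slope sets it in motion again at an arbitrarily late time.

**Step 1: Reduction to a density statement.** Convergence in $\mathcal F$ implies pointwise convergence of the proximal maps. By Lemma 4.3, the values of $x,v,\mathcal E,\Delta$ at a fixed time depend continuously on $f$. Hence

$$
U_N=\{f\in\mathcal F:\ \Delta(t)>N\varepsilon(t)R(t)\text{ for some }t>N\}
$$

is open. By Baire's theorem, it suffices to prove that each $U_N$ is dense.

Let $\bar f\in\mathcal F$ vanish at $\bar x\in[-1,1]$. Take a nondegenerate closed interval $I\subset[-1,1]$ containing $\bar x$, take $\lambda\in(0,\frac12)$, and set

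$$
f(y)=(1-2\lambda)\,\bar f(\bar x+y-P_Iy)+\lambda H(y-P_Iy).
$$

Its derivative is $(1-2\lambda)\bar f'(\bar x+y-P_Iy)+\lambda H'(y-P_Iy)$. So $f$ is convex, $f$ and $f'$ are $(1-\lambda)$-Lipschitz, and $\operatorname{argmin}f=I$. Also $f\to\bar f$ as $\lambda$ and the length of $I$ tend to zero. It suffices to approximate this $f$ by elements of $U_N$.

**Step 2: A slope that acts late.** By Lemma 2.1 and (2.4), the trajectory of $f$ has a cluster point $\xi\in I$. Choose an endpoint of $I$ different from $\xi$ as the origin. Orient the line so that $I=[0,\ell]$ and $\xi>0$. For $0<\eta\le\lambda$, let

$$
f^\eta=f+g^\eta,\qquad g^\eta(y)=\frac{\eta^2}\lambda H\Big(\frac{\lambda y}\eta\Big).
$$

In the original coordinate, $f^\eta\in\mathcal F$, and $f^\eta\to f$ as $\eta\to0$. We have

$$
\eta|y|-\frac{\eta^2}{2\lambda}\le g^\eta(y)\le\eta|y|. \tag{4.2}
$$

A superscript $\eta$ will refer to the trajectory of $f^\eta$. Given $\Gamma_0>0$, define $s_\eta$ by $\eta\gamma(s_\eta)=\Gamma_0$, so that $s_\eta\to\infty$. For fixed $S\ge s_*$ and small $\eta$, Lemma 2.1(i) with anchor $\xi$ gives

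$$
|\zeta^\eta(s_\eta)-\xi|^2+m|v^\eta(s_\eta)|^2\le|\zeta^\eta(S)-\xi|^2+C\mathcal E^\eta(S)+C\Gamma_0\xi ,
$$

with constants independent of $\eta$. As $\eta\to0$, the right side tends to $|\zeta(S)-\xi|^2+C\mathcal E(S)+C\Gamma_0\xi$. This limit can be made arbitrarily small, since $\xi$ is a cluster point and $\mathcal E\to0$. We may therefore fix $S$ and $\Gamma_0$ so that, for all small $\eta$,

$$
|x^\eta(s_\eta)-\xi|\le\xi/4,\qquad |v^\eta(s_\eta)|\le a\xi/8. \tag{4.3}
$$

It remains to find, along a sequence $\eta\to0$, times tending to infinity at which $\Delta^\eta/R$ is bounded below by a positive constant. Then $f^\eta\in U_N$ for small $\eta$ in that sequence, because $\varepsilon\to0$.

**Step 3: The overdamped cases.** If $q<\mu$, then (4.2) and (4.3) give $\Delta^\eta(s_\eta)\ge\eta\xi/2$ for small $\eta$. This is a fixed multiple of $e^{-qs_\eta}$, as required.

Let $q\ge\mu$. Since $\nu\ge a/2$, (4.3) gives $x^\eta(s_\eta),z^\eta(s_\eta)\ge\xi/2$. Define $h_\eta$ by $\psi(h_\eta)=\eta$. By Lemma 4.1, $x^\eta(s_\eta+h_\eta)\ge\rho\eta$ with $\rho=e^{-\beta k}\xi/2$. Hence

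$$
\Delta^\eta(s_\eta+h_\eta)\ge g^\eta(\rho\eta)=\lambda^{-1}H(\lambda\rho)\,\eta^2 .
$$

On the other hand, $\mu h_\eta\ge\log(1/\eta)=qs_\eta+O(1)$, so

$$
\psi(s_\eta+h_\eta)\le\frac{1+\mu(s_\eta+h_\eta)}{1+\mu h_\eta}\,e^{-\mu s_\eta}\psi(h_\eta)\le C\eta^{(q+\mu)/q}.
$$

Thus $R\le C\eta^2$ at that time, with $C$ independent of $\eta$.

**Step 4: The underdamped case.** Fix $\tau\ge0$ and put $\Gamma(\tau)=\Gamma_0e^{q\tau}$. As $\eta\to0$, the function $\gamma(s_\eta+\tau)f$ increases to the indicator function of $I$. By (4.2), $\gamma(s_\eta+\tau)g^\eta$ converges uniformly to $\Gamma(\tau)|\cdot|$.

For fixed $y$, the points $\operatorname{prox}_{\gamma(s_\eta+\tau)f^\eta}(y)$ are bounded by $|y|$. Each of their cluster points minimizes $r\mapsto\Gamma(\tau)r+\frac12(r-y)^2$ over $I$. Consequently they converge to $P_I(y-\Gamma(\tau))$.

By (4.3), along a sequence $\eta\to0$ the states at time $s_\eta$ converge, with a positive limiting position. Also $b(s_\eta+\tau)\to0$. By Lemma 4.3, $x^\eta(s_\eta+\cdot)$ converges locally uniformly to a solution $y$ of (4.1) with $y(0)>0$. Lemma 4.2 gives $\tau_1$ with $y(\tau_1)<0$. Then

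$$
\Delta^\eta(s_\eta+\tau_1)\to f(y(\tau_1))>0,
$$

which completes the proof. ∎

## 5 Logarithmic rates in the underdamped regime

The large values in Theorem 4.1 may occur at sparse times. We now determine how large the gap can be at all late times.

### 5.1 Integral estimates

**Theorem 5.1.** *Suppose Assumption 2.1 holds and $f$ is Lipschitz or smooth. Let $\vartheta^*$ be as in Table 2, using its second row for every finite dimension. Then every trajectory satisfies*

$$
\int_1^\infty\Delta(t)^{1/\vartheta^*}\,\frac{dt}t<+\infty .
$$

*In particular, if $\vartheta\le\vartheta^*$, the inequality $\Delta(t)\ge(\log t)^{-\vartheta}$ cannot hold for all large $t$.*

**Proof.** In infinite dimension, combine (2.4) with $\mathcal E\in L^1$. For $\mathcal H=\mathbb R^d$, it suffices by (2.4) to prove

$$
\int_0^\infty\mathcal E^{1/2}\,ds<+\infty. \tag{5.1}
$$

We sample $u$ at times when $\mathcal E$ is comparatively small, and show that the samples are almost self-contracted. The last step is the geometric argument of [7, 9].

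**Step 1: Choice of the samples.** Let $T$ be a large constant, to be fixed in Step 2. For $n\ge0$, put $B_n=[s_*+nT,s_*+(n+1)T]$ and $A_n=(\int_{B_n}\mathcal E)^{1/2}$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum A_n<\infty$.

Call $n$ *dominant* if $n=0$ or $\max(A_{n-1},A_{n+1})\le2A_n$. From any other index, move to a neighbor whose value is more than twice as large, and repeat. The walk never turns back. Since $(A_n)$ is bounded, it stops at a dominant index $n'$, and $A_n\le2^{-|n-n'|}A_{n'}$. Hence $\sum A_n$ is at most three times the sum over dominant indices.

Let $n_0<n_1<\cdots$ be the positive dominant indices of a fixed parity with $A_{n_i}>0$. We may assume that there are infinitely many, and we must show that $\sum_iA_{n_i}<\infty$.

Let $r_i$ minimize $\mathcal E$ on the closed gap between $B_{n_i}$ and $B_{n_{i+1}}$. This gap contains $B_{n_i+1}$ and $B_{n_{i+1}-1}$, so $\mathcal E(r_i)\le\frac4T\min(A_{n_i}^2,A_{n_{i+1}}^2)$. For $i<j$, put $J_{ij}=(\int_{r_i}^{r_j}\mathcal E)^{1/2}$. Then

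$$
J_{ij}\ge A_{n_{i+1}}>0,\qquad \mathcal E(r_i)+\mathcal E(r_j)\le\frac8TJ_{ij}^2. \tag{5.2}
$$

**Step 2: A metric inequality.** Put $y_i=u(r_i)$. The constants in this step do not depend on $T$ once $T$ is large. For $i<j\le l$, Lemma 2.1(ii) gives $\gamma(r_j)(f(y_l)-f^*)\le C\mathcal E(r_j)$. By Lemma 2.1(i) and (5.2), for large $T$,

$$
\|\zeta(r_j)-y_l\|^2+\frac m2J_{ij}^2\le\|\zeta(r_i)-y_l\|^2. \tag{5.3}
$$

Since $\|\zeta-u\|\le C\mathcal E^{1/2}$, both $\|\zeta(r_i)-y_i\|$ and $\|\zeta(r_j)-y_j\|$ are at most $CT^{-1/2}J_{ij}$. Taking $l=j$ in (5.3), we get, for large $T$,

$$
J_{ij}\le C_1\|y_j-y_i\|. \tag{5.4}
$$

For general $l$, (5.3) gives $\|y_l-y_j\|\le\|y_l-y_i\|+CT^{-1/2}J_{ij}$. We can therefore fix $T$ so that

$$
\|y_l-y_j\|\le\|y_l-y_i\|+\frac1{2d}\|y_j-y_i\|\qquad(i<j\le l). \tag{5.5}
$$

**Step 3: Summation.** Fix $i$, and for $j>i$ let $e_j$ be the unit vector in the direction of $y_j-y_i$. Squaring (5.5) gives $\langle e_j,e_l\rangle\ge-\frac1{2d}$. A convex combination of $d+1$ of these vectors thus has squared norm at least

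$$
\Big(1+\frac1{2d}\Big)\frac1{d+1}-\frac1{2d}=\frac1{2(d+1)}=:4\rho^2 .
$$

By Carathéodory's theorem and separation, some unit vector has inner product at least $2\rho$ with every $e_j$. Let $\mathcal N$ be a finite $\rho$-net of the unit sphere, independent of $i$. By (5.2) and (5.4), some $\xi\in\mathcal N$ satisfies

$$
\langle\xi,y_j-y_i\rangle\ge\rho\|y_j-y_i\|\ge\rho A_{n_{i+1}}/C_1\qquad\text{for all }j>i .
$$

The sequence $\Theta_i=\sum_{\xi\in\mathcal N}\inf_{j\ge i}\langle\xi,y_j\rangle$ is bounded, and each of its terms is nondecreasing in $i$. The last display gives $\Theta_{i+1}-\Theta_i\ge\rho A_{n_{i+1}}/C_1$. Hence $\sum_iA_{n_i}<\infty$. ∎

**Remark 5.1.** By (5.1), trajectories in $\mathbb R^d$ have finite length under Assumption 2.1. This can fail for the critical Nesterov flow [12].

### 5.2 An example in $\ell^2$

In the next two proofs, $\lambda\in\{0,1\}$ and $\kappa=\gamma/(\gamma+\lambda)$. For a convex function $h$, put $h_0=h$. The envelope $h_1$ is smooth. For the objective $f=h_\lambda$, the term $w$ in (2.1) equals $\gamma\nabla h_{\gamma+\lambda}(x)$.

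**Theorem 5.2.** *Suppose Assumption 2.1 holds and $c(\alpha-1)^2<4$. Let $\mathcal H=\ell^2$, and let $\varepsilon:[1,\infty)\to(0,\infty)$ be nonincreasing.*

*(i) If $\int_1^\infty\varepsilon(t)^2\,dt/t<\infty$, some Lipschitz convex $f$ has a trajectory with $\Delta(t)\ge\varepsilon(t)$ for all large $t$.*

*(ii) If $\int_1^\infty\varepsilon(t)\,dt/t<\infty$, the same holds for some smooth convex $f$.*

*(iii) Some extended-valued $f$ has a trajectory that starts in $\operatorname{dom}f$ with $v=0$ and satisfies $f(x(t))=+\infty$ for all large $t$.*

*By Theorem 5.1, the integral conditions in (i) and (ii) are also necessary.*

**Proof.** We minimize a linear function over the nonnegative cone $\ell^2_+$. Its coefficients are chosen so that the coordinates overshoot zero one after another.

**Step 1: One coordinate.** Put $\Gamma(\tau)=\Gamma_0e^{q\tau}$. For $S\ge0$, let $(y_S,v_S)$ solve the scalar system (2.1) with

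$$
w=\min\{\kappa y_S,\ \Gamma(s-S)\},\qquad y_S(0)=1,\qquad v_S(0)=0.
$$

If $w$ is replaced by $\Gamma(s-S)$, the solution is

$$
\Big(1-\Gamma(s-S)\Big[\frac k{q(q+a)}+\frac{b(s)}{q+a-1}\Big],\ \ \Gamma(s-S)\Big[\frac{ab(s)}{q+a-1}-\frac k{q+a}\Big]\Big)+O(e^{-qS}),
$$

uniformly for $s\ge0$. Indeed, the displayed pair solves the system exactly, and solutions of the homogeneous system are bounded.

Fix $\Gamma_0\le c/(2+2c)$ so small that the first component is at least $\frac12$ on $[0,S]$ for large $S$. Since $\kappa\ge c/(1+c)$, the minimum defining $w$ then equals $\Gamma(s-S)$ on $[0,S]$. So the formula describes $(y_S,v_S)$ there.

As $S\to\infty$, the state at time $S$ thus converges, with a positive limiting position. Note that $\min\{y,\Gamma\}=y-P_{[0,\infty)}(y-\Gamma)$. By Lemma 4.3, $y_S(S+\cdot)$ converges locally uniformly to a solution of (4.1) with $I=[0,\infty)$. By Lemma 4.2, there are $\tau_1,\tau_2,m_0>0$ such that, for all large $S$,

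$$
y_S(s)\le-m_0\qquad\text{for }S+\tau_1\le s\le S+\tau_1+\tau_2. \tag{5.6}
$$

**Step 2: Superposition.** Let $\chi\in L^2(0,\infty)$ be positive and nonincreasing. For $n\ge0$, put

$$
\rho_n=\frac{\chi(n\tau_2+\tau_1)}{m_0},\qquad \eta_n=\frac{\Gamma_0\rho_n}{\gamma(n\tau_2)} .
$$

Both sequences lie in $\ell^2$. Let $h(x)=\langle\eta,x\rangle$ on $\ell^2_+$ and $h=+\infty$ elsewhere, so that $\min h=h(0)=0$. Coordinatewise, $\nabla h_\gamma(x)=\min\{x/\gamma,\eta\}$. For $f=h_\lambda$ we therefore have

$$
w_n=\min\{\kappa x_n,\ \rho_n\Gamma(s-n\tau_2)\}.
$$

By uniqueness, the trajectory starting at $(x,v)=(\rho,0)$ has coordinates $x_n=\rho_ny_{n\tau_2}$. Apply (5.6) with $S=n\tau_2$ and $n=\lfloor(s-\tau_1)/\tau_2\rfloor$. This gives

$$
\operatorname{dist}(x(s),\ell^2_+)\ge m_0\rho_n\ge\chi(s)\qquad\text{for all large }s. \tag{5.7}
$$

**Step 3: The three objectives.** For $\lambda=0$, (5.7) proves (iii). For $\lambda=1$, we have $h_1\ge\frac12\operatorname{dist}(\cdot,\ell^2_+)^2$. The choice $\chi(s)=\sqrt{2\varepsilon(e^s)}$ then proves (ii).

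For (i), take $\lambda=0$ and $\chi(s)=\varepsilon(e^s)$. The trajectory is bounded, so we can choose $L\ge\max\{1,\sup_s\|x(s)\|/c\}$. With $y^\pm$ the positive and negative parts of $y$, set

$$
f(y)=\langle\eta,y^+\rangle+L\|y^-\|.
$$

This function is convex and Lipschitz, and its minimum is $0$. Along the trajectory of $h$ we have $u=(x-\gamma\eta)^+$ and $w=w^+-x^-$. Coordinatewise, $w^+/\gamma$ is a subgradient of the first term of $f$ at $u$. The vector $-x^-/\gamma$ is a subgradient of the second, since $u\in\ell^2_+$, $\langle x^-,u\rangle=0$ and $\|x^-\|\le L\gamma$.

Hence $u=\operatorname{prox}_{\gamma f}(x)$, and $x$ is also a trajectory of $f$. Since $f\ge\operatorname{dist}(\cdot,\ell^2_+)$, (5.7) proves (i). ∎

### 5.3 An example in $\mathbb R^4$

**Theorem 5.3.** *Suppose Assumption 2.1 holds and $c(\alpha-1)^2<4$, and let $\vartheta>1$. Some Lipschitz convex function on $\mathbb R^4$ has a trajectory with $\Delta(t)\ge(\log t)^{-\vartheta}$ for all large $t$. Some smooth convex function on $\mathbb R^4$ has a trajectory with $\Delta(t)\ge(\log t)^{-2\vartheta}$ for all large $t$.*

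**Proof.** We prescribe the proximal points and then build the objective. One coordinate drifts slowly, while the other three take turns overshooting a wall.

**Step 1: Three periodic overshoots.** Let $\omega=\sqrt{k-a^2/4}$ and $T=2\pi/\omega$. Choose a nonzero, nonnegative, $T$-periodic $C^1$ function $Y$ supported in $(0,T/6)+T\mathbb Z$. The periodic solution of $X''+aX'+kX=kY$ is

$$
X(s)=\frac{k}{\omega(1-e^{-aT/2})}\int_0^Te^{-ar/2}\sin(\omega r)\,Y(s-r)\,dr .
$$

For $s\in[2T/3,T]$, only $r\in(T/2,T)$ contributes, so $X(s)<0$. For $j=1,2,3$, let $X_j,Y_j$ be the translates of $X,Y$ by $jT/3$. There is then $m_0>0$ with $\min_jX_j(s)\le-m_0$ for every $s$.

**Step 2: The curve.** Let $\chi(s)=(1+s)^{-\vartheta_0}$ with $1<\vartheta_0<\vartheta$. For $\rho>0$, define a curve $y$ in $Q=\mathbb R\times[0,\infty)^3$ by

$$
y_0(s)=\int_s^\infty\chi,\qquad y_j(s)=\rho\chi(s)Y_j(s)\quad(j=1,2,3).
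$$

Let $(e,v)$ solve the linear system

$$
e'=v-b\kappa e-y',\qquad v'=-av-(k-ab)\kappa e,\qquad e(0)=v(0)=0. \tag{5.8}
$$

Put $x=y+e$ and $g=e/(\gamma+\lambda)$. We claim that

$$
\frac{(e_0,v_0)}{\chi}=\Big(\frac ak,-1\Big)+o(1),\qquad \frac{(e_j,v_j)}{\rho\chi}=(X_j-Y_j,\ X_j')+o(1). \tag{5.9}
$$

Indeed, $b\to0$, $\kappa\to1$ and $\chi'/\chi\to0$. In each formula, the difference $D$ between the left side and the main term therefore satisfies

$$
D'=\left[\begin{pmatrix}0&1\\-k&-a\end{pmatrix}+o(1)\right]D+o(1).
$$

The eigenvalues of the constant matrix have negative real part, so $D\to0$. By linearity, the left sides of (5.9) do not depend on $\rho$.

In particular $x_j=\rho\chi(X_j+o(1))$ for $j=1,2,3$, whence

$$
\operatorname{dist}(x(s),Q)\ge\tfrac12\rho m_0\chi(s)\qquad\text{for all large }s. \tag{5.10}
$$

**Step 3: The objective.** We have $-(\gamma+\lambda)g'=q\kappa e-e'$. By (5.8) and (5.9), the zeroth coordinate of this vector is $\chi\,(qa/k+o(1))$. The zeroth coordinate of $-y'$ is $\chi$. The other coordinates of both vectors are bounded in absolute value by $C\rho\chi$, with $C$ independent of $\rho$.

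Fix $\rho$ small and $s_2$ large. For $s\ge s_2$, both $-g'(s)$ and $-y'(s)$ then make an angle of at most $\pi/4$ with the zeroth basis vector. Therefore

$$
\langle g'(\sigma),y'(\tau)\rangle\ge0\qquad(\sigma,\tau\ge s_2).
$$

Let $\varphi(s)=-\int_s^\infty\langle g,y'\rangle$. For $r,s\ge s_2$, in either order,

$$
\varphi(r)-\varphi(s)-\langle g(s),y(r)-y(s)\rangle=\int_s^r\!\!\int_s^\tau\langle g'(\sigma),y'(\tau)\rangle\,d\sigma\,d\tau\ge0. \tag{5.11}
$$

Following [11], define

$$
h(\xi)=\sup_{s\ge s_2}\big\{\varphi(s)+\langle g(s),\xi-y(s)\rangle\big\}+\operatorname{dist}(\xi,Q).
$$

The functions $\varphi,g,y$ are bounded and tend to zero. So $h$ is convex and Lipschitz, and $h\ge\operatorname{dist}(\cdot,Q)$. By (5.11), $h(y(s))=\varphi(s)$ and $g(s)\in\partial h(y(s))$. Letting $s\to\infty$ gives $h(0)=0=\min h$.

Since $x=y+(\gamma+\lambda)g$, we have $\gamma\nabla h_{\gamma+\lambda}(x)=\gamma g=\kappa e$. By (5.8), $(x,v)$ thus solves (2.1) for $f=h_\lambda$ on $[s_2,\infty)$. Solving (2.1) backward from $s_2$ extends it to a trajectory.

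Finally, $h\ge\operatorname{dist}(\cdot,Q)$ and $h_1\ge H(\operatorname{dist}(\cdot,Q))$. By (5.10), $\Delta$ is eventually at least a positive multiple of $\chi$ if $\lambda=0$, and of $\chi^2$ if $\lambda=1$. Since $\vartheta_0<\vartheta$, both claims follow. ∎

Composing these objectives with an orthogonal projection gives examples in every larger space. Together with Theorem 5.1, this establishes Table 2.

## 6 Discussion on envelope values vs. true values

Our examples do not contradict (1.2). They show exactly when $u(t)$ may be replaced by $x(t)$ in that estimate.

**Corollary 6.1.** *Under Assumption 2.1, let $\mathcal H\ne\{0\}$. The estimate $f(x(t))-f^*=o(t^{-p-2})$ holds for every real-valued $f$ and every trajectory if and only if*

$$
\alpha>2p+5\qquad\text{and}\qquad\frac4{(\alpha-1)^2}\le c<\frac1{(p+2)(\alpha-p-3)} .
$$

**Proof.** By Theorems 3.1 and 4.1, the estimate holds exactly when $ca^2\ge4$ and $q<\mu$. Given the first condition, the second is equivalent to $q<a/2$ and $q^2-aq+k>0$. ∎

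**The role of $c$.** The rates (1.2) do not depend on $c$, but the true rates do. For $\alpha=7$ and $p=0$, the window above is $1/9\le c<1/8$. Increasing $c$ beyond it lowers the exponent $\mu$ continuously. Decreasing $c$ below it removes every worst-case rate at once. The runs of (NS-HR) in [8, Section 7] all have $c(\alpha-1)^2\le0.49$, so their parameters are underdamped.

**The role of $\beta$.** Neither the threshold nor any exponent depends on $\beta$. The Hessian-driven term enters (2.1) only through the integrable coefficient $b(s)$, so it cannot prevent a late overshoot.

**The role of $\alpha$.** For Lipschitz objectives, the best exponent in Table 1 is $(\alpha-1)/2$. It is reached, up to a logarithm, at $c=4/(\alpha-1)^2$ with $q\ge a/2$. This is half of the limiting envelope exponent $\alpha-1$ of [8, Remark 3.3].

**Remark 6.1.** The ceiling $(\alpha-1)/2$ is not caused by the choice of power laws. Let $\delta,\gamma$ be any schedules satisfying [8, Assumption 3.1]. Then $t^2\delta/\gamma$ is bounded, $\inf\gamma>0$, and all trajectories are bounded (see the proof of [8, Theorem 3.1]). System (2.1) still holds, with $k(s)=t^2\delta/\gamma$ and $b=\beta k(s)e^{-s}$.

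For the indicator function of $\{0\}\subset\mathbb R$, we have $w=x$. The system is then linear with trace $-a-b$, so its Wronskian has exact order $e^{-as}$. If every solution had $x=o(e^{-as/2})$, the second equation would give $v=o(e^{-as/2})$, contradicting this order. Take a solution for which $x\ne o(e^{-as/2})$. A small multiple of it satisfies $|x|\le\gamma$, and is therefore a trajectory for $f=|\cdot|$. Hence no such schedule guarantees $\Delta(t)=o(t^{-(\alpha-1)/2})$.

## 7 Conclusion

For the schedules (1.1), we determined the worst-case behavior of the true objective along (NS-HR) for Lipschitz and for smooth convex functions. When $c(\alpha-1)^2\ge4$, an averaging formula gives polynomial rates, which are sharp already on the line. When $c(\alpha-1)^2<4$, there is no pointwise rate, and in dimension at least four the gap can stay above a negative power of $\log t$ at all late times. In that regime only the proximal point carries a fast guarantee.

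We have not determined whether the lower bounds of Theorem 5.3 hold in dimensions two and three. It also remains open whether the proximal discretization of [8, Section 6] has the same transition.

## References

[1] H. Attouch, R. I. Boţ, D.-K. Nguyen, *Fast convex optimization via time scale and averaging of the steepest descent*, arXiv:2208.08260.

[2] H. Attouch, A. Cabot, *Convergence of damped inertial dynamics governed by regularized maximally monotone operators*, J. Differential Equations 264 (2018).

[3] H. Attouch, S. C. László, *Continuous Newton-like inertial dynamics for monotone inclusions*, Set-Valued Var. Anal. 29 (2021).

[4] H. Attouch, J. Peypouquet, *Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators*, Math. Program. 174 (2019).

[5] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

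[6] R. I. Boţ, M. A. Karapetyants, *A fast continuous time approach with time scaling for nonsmooth convex optimization*, arXiv:2203.00711.

[7] A. Daniilidis, R. Deville, E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl. 182 (2019).

[8] M. H. Le, A. Simonetto, *High-resolution inertial dynamics with time-rescaled gradients for nonsmooth convex optimization*, arXiv:2603.25401.

[9] P. Manselli, C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata 38 (1991).

[10] R. T. Marcavillaca, F. Roldán, *Convergence rates of inertial dynamics under metric subregularity*, arXiv:2612.08217.

[11] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. 17 (1966).

[12] E. K. Ryu, *Nesterov flow may travel infinitely long to converge to a minimizer*, arXiv:2604.06651.

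[13] W. Su, S. Boyd, E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. 17 (2016).

[14] Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu, *No universal remainder rate for Chambolle–Dossal acceleration*, arXiv:2609.31557.
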